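# GROM: Gaussian Rounding Optimization Method for Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce GROM, a method for minimizing a sum of smooth, strongly convex functions on $\mathbb R^d$ over a network whose links may change in every round. The method ADOM of Kovalev et al. (2021a) solves this problem in $O(\chi\sqrt\kappa\log\frac1\varepsilon)$ communication rounds, where $\chi$ and $\kappa$ are the condition numbers of the network and of the functions. Under the same assumptions, GROM needs $\tilde O(\chi d^{2/3}\log\frac1\varepsilon)$ rounds, with only polylogarithmic dependence on $\kappa$. For ill-conditioned problems this is polynomially below the $\Omega(\chi\min\{\sqrt\kappa,d\})$ rounds required by the class of methods in which ADOM is optimal. The gain is paid for with messages of $O(d^2)$ numbers and more local computation.

## 1 Introduction

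Consider $n$ nodes that must jointly solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only node $i$ has access to $f_i$. We write $x^*$ for the solution and count the communication rounds needed to reach $\|x-x^*\|^2\le\varepsilon$.

### 1.1 Time-varying networks

In round $k$, messages travel along the edges of a connected undirected graph $\mathcal G^k$. Consecutive graphs may be unrelated. Their connectivity is measured by the number $\chi$ defined in Section 4.

### 1.2 The smooth and strongly convex regime

Every $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa:=L/\mu$. Node $i$ can evaluate either $\nabla f_i$ (the primal oracle) or the gradient $\nabla f_i^*$ of the Fenchel conjugate (the dual oracle). We make no continuity assumption on second derivatives.

### 1.3 Methods for time-varying networks

The main theorem of Kovalev et al. (2021a) bounds the squared error of ADOM after $k$ rounds by $C(1-\frac1{7\chi\sqrt\kappa})^k$. The same order was later reached with the primal oracle by ADOM+ (Kovalev et al., 2021b) and by accelerated gradient tracking with multiple consensus steps (Li & Lin, 2024). Kovalev et al. (2021b) also proved a matching lower bound.

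Recent work refines the network factor. Dvinskikh et al. (2026) obtain $\tilde O(\sqrt{\chi\kappa})$ rounds when the network varies slowly. Yarmoshik & Klimenko (2026) show that using the global condition number costs an extra logarithm. The square root of a condition number remains in all of these results.

The lower bounds allow unlimited local work and arbitrarily many vectors per message. However, they let the dimension grow, and they cover only *span methods*, which query and output linear combinations of vectors already seen. We ask how many rounds are needed in $\mathbb R^d$ without the span restriction.

## 2 Summary of Contributions

### 2.1 New algorithm

In GROM the nodes maintain a common Gaussian distribution. They exchange the values, gradients and Hessians of their functions smoothed by this Gaussian, and they optimize its mean and covariance together.

### 2.2 Convergence analysis

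Theorem 1 gives $\tilde O(\chi d^{2/3}\log\frac1\varepsilon)$ rounds, where $\tilde O$ hides powers of $\log(8nd\kappa)$. This improves on ADOM once $\kappa$ exceeds $d^{4/3}$ by a polylogarithmic factor. At $\kappa=d^2$, for example, the factor $\kappa^{1/2}$ becomes $\tilde O(\kappa^{1/3})$.

### 2.3 Innovations in the analysis

The closest earlier work is in parallel optimization. Building on Duchi et al. (2012), Bubeck et al. (2019) minimize a Gaussian smoothing in about $R^{2/3}$ sequential steps, where $R$ is the distance to the solution in standard deviations. Carmon et al. (2020) isolated this principle as ball acceleration. Jambulapati et al. (2024) observed that the smoothed Hessian is stable, so that Newton-type steps apply, as in Karimireddy et al. (2018). For our problem an isotropic Gaussian gives $R\approx\sqrt{d\kappa}$.

Our contribution is to maintain a Gaussian with $R=\tilde O(d)$, whatever $\kappa$ is, at a total cost of $\tilde O(d^{2/3})$ sequential steps. Several further tools are borrowed:

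- Our potential is the objective of Gaussian variational inference (Challis & Barber, 2013). Its minimizer is an analogue of the $\ell$-position of a convex body (Lewis, 1979; Figiel & Tomczak-Jaegermann, 1979).
- Trust regions along matrix geodesics appear in Allen-Zhu et al. (2018).
- Our inner loop is an accelerated level method in the sense of Lan (2015). A similar alternative between descent and a deep cut is used by Martínez-Rubio et al. (2026).
- Between stages we use gradient tracking (Nedić et al., 2017).

### 2.4 Comparison to other methods

**Table 1.** Rounds needed per halving of the error. Rows marked † are the estimates obtained by running a centralized method on top of consensus. They are listed for orientation and are not used below.

| Algorithm | Rounds | Numbers per message |
|---|---|---|
| ADOM, ADOM+, accelerated gradient tracking | $O(\chi\sqrt\kappa)$ | $O(d)$ |
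| Cutting planes† (Vaidya, 1996) | $\tilde O(\chi d)$ | $O(d)$ |
| Isotropic smoothing† | $\tilde O(\chi(d\kappa)^{1/3})$ | $O(d^2)$ |
| Path following with one universal barrier per node† (Nesterov & Nemirovskii, 1994) | $\tilde O(\chi\sqrt{nd})$ | $O(d^2)$ |
| **GROM (this paper)** | $\tilde O(\chi d^{2/3})$ | $O(d^2)$ |

Since $(d\kappa)^{1/3}\ge\min\{\sqrt\kappa,d\}$, none of the first three rows goes below $\chi\min\{\sqrt\kappa,d\}$. The fourth grows polynomially with $n$ and competes with GROM only when $n\lesssim d^{1/3}$.

## 3 Problem Formulation and Gaussian Smoothing

Throughout, $\xi\sim N(0,I_d)$ and

$$P:=8d\kappa,\qquad\Lambda:=\log P\ge2,\qquad R:=1400\,d\sqrt\Lambda,\qquad\kappa':=1281\kappa .$$

The letters $c,C$ denote positive absolute constants, and "poly" denotes a quantity at most $P^C$.

### 3.1 Gaussian smoothing

Let $\varphi_\Sigma(m):=\mathbb E\varphi(m+\Sigma^{1/2}\xi)$. If $\varphi$ is convex and $\kappa$-smooth, then Jensen's inequality and smoothness give

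$$\varphi_\Sigma\le\varphi_{\Sigma+\Sigma'}\le\varphi_\Sigma+\tfrac\kappa2\operatorname{tr}\Sigma'\qquad(\Sigma,\Sigma'\succeq0).\tag{2}$$

The map $(m,S)\mapsto\mathbb E\varphi(m+S\xi)$ is jointly convex on $\mathbb R^d\times\mathbb R^{d\times d}$. By Gaussian integration by parts, its gradient in $S$ is $\nabla^2\varphi_{SS^\top}(m)S$.

A *query* is a pair $(m,\Sigma)$ with $\|m\|,\|\Sigma\|,\|\Sigma^{-1}\|\le\text{poly}$. Its answer consists of $\varphi_\Sigma(m)$, $\nabla\varphi_\Sigma(m)$ and $\nabla^2\varphi_\Sigma(m)$, each with an arbitrary error of norm at most $\delta:=P^{-C_1}$. The absolute constant $C_1$ is fixed in Appendix E.

### 3.2 The normalized problem

Each stage of GROM solves the following problem. The function $\varphi$ is $1$-strongly convex and $\kappa$-smooth, and its minimizer satisfies $\|x_\varphi\|\le1$. Using queries, find a point within $1/8$ of $x_\varphi$.

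We follow the functions

$$h_t(x):=t\big(\varphi(x)-\varphi(x_\varphi)\big)+\tfrac12\|x\|^2$$

as $t$ doubles. They satisfy $h_t(x_\varphi)\le\frac12$ and $h_t\le h_{2t}\le2h_t$. The unknown constant $\varphi(x_\varphi)$ is needed only in the analysis: omitting it shifts all values and levels in the algorithms equally.

**Definition.** A pair $(m_0,B)\in\mathbb R^d\times\mathbb R^{d\times d}$ is a *$t$-frame* if

1. $\mathbb Eh_t(m_0+B\xi)\le5$;
2. $\sigma_{\min}(B)\ge P^{-4}$;
3. $\|B^{-1}(a-b)\|\le R$ whenever $h_t(a),h_t(b)\le1$.

Thus smoothing by $B\xi$ causes only a constant bias, while the sublevel set is only $R$ standard deviations wide.

### 3.3 The potential

Given a $t$-frame with $t<640$, put $h:=h_{2t}$ and

$$g(x):=\mathbb Eh(x+B\xi/10),\qquad\Phi(m,S):=\mathbb Eg(m+S\xi),\qquad\Psi(m,S):=\Phi(m,S)-\tfrac1d\log|\det S| .$$

Both $h$ and $g$ are $1$-strongly convex and $\kappa'$-smooth, and $g\ge h\ge\frac12\|\cdot\|^2$. Let $\Psi^*:=\inf\Psi$.

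## 4 Decentralized Communication

### 4.1 Gossip matrices

We use the network model of Kovalev et al. (2021a). The matrix $W(k)\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite, and its off-diagonal entries vanish outside the edges of $\mathcal G^k$. Its kernel is spanned by the all-ones vector. Its positive eigenvalues lie in a known interval $[\lambda_{\min}^+,\lambda_{\max}]$, and $\chi:=\lambda_{\max}/\lambda_{\min}^+$. The nodes also know $\mu$, $L$ and $n$.

### 4.2 Agreeing on an approximate average

For local vectors $w=(w_1,\dots,w_n)$ with mean $\bar w$, let $\operatorname{dis}(w):=(\sum_i\|w_i-\bar w\|^2)^{1/2}$. Given $\zeta\in(0,1)$, set $J:=\lceil\chi\log(2n/\zeta)\rceil$. The procedure **Agree** has two parts.

1. Apply $w\leftarrow(I-W(k)/\lambda_{\max})w$ for $J$ rounds.
2. Make a copy of each $w_i$. For $J$ more rounds, each node replaces its copy by the lexicographically largest among its own and its neighbors' copies.

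**Lemma 1.** *Part 1 preserves $\bar w$ and multiplies $\operatorname{dis}(w)$ by at most $\zeta$. After part 2 all nodes hold the same copy, which is one of the vectors produced by part 1.*

We take $\zeta=(nP)^{-C}$ with $C$ large enough, so a call costs $O(\chi\log(nP))$ rounds. Because all nodes receive the same output, they can run identical copies of any deterministic procedure.

## 5 GROM: Algorithm and its Analysis

The input is a common point $x^0$ and a positive bound $G\ge\max_i\|\nabla f_i(x^0)\|$. Such a bound can be found with part 2 of Agree.

> **Algorithm 1: GROM (at node $i$).** Set $v_i^{-1}=w_i=0$. For $j=0,1,2,\dots$:
>
> 1. Set $D_j=2^{-j}G/\mu$. Compute $v_i^j$ within $\mu D_j/8$ of $\nabla f_i(x^j)$.
> 2. Run Agree on $w_i+v_i^j-v_i^{j-1}$. Let $w_i$ be the result of part 1 and $\bar v$ the common output.
> 3. Define
> $$b_i(y)=\frac{f_i(x^j+2D_jy)-f_i(x^j)-2D_j\langle\nabla f_i(x^j),y\rangle}{4\mu D_j^2},\qquad\varphi(y)=\frac1n\sum_{i=1}^nb_i(y)+\frac{\langle\bar v,y\rangle}{2\mu D_j}.$$
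> 4. Run Algorithm 2 on $\varphi$. To answer a query, compute the three quantities for $b_i$ within $\delta/2$, run Agree on them, and add the known linear term.
> 5. Set $x^{j+1}=x^j+2D_jm_0$, where $m_0$ is the output of step 4.

> **Algorithm 2: the normalized problem.** Set $t=1/\kappa$, $m_0=0$, $B=I/\sqrt d$. While $t<640$:
>
> 1. Set $(m,S)=(m_0,B/2)$ and $\eta=10\Lambda$. Use one query to find $U\in[\Psi(m,S),\Psi(m,S)+1]$.
> 2. While $\eta>1/d$:
>    - Set $\gamma=\eta/(60\Lambda)$ and run Algorithm 3.
>    - If it returns $(u,V)$, set $m\leftarrow m+Bu/10$, $S\leftarrow(SV^2S^\top+P^{-8}I)^{1/2}$ and $U\leftarrow U-\gamma/2$.
>    - In either case, set $\eta\leftarrow\eta-\gamma/2$.
> 3. Set $(m_0,B,t)\leftarrow(m,S,2t)$.
>
> Return $m_0$.

Algorithm 3 works in coordinates centered at the current pair $(m,S)$. Its objective and domain are

$$\psi(u,V):=\Psi(m+Bu/10,\,SV),\qquad Q:=\{\|u\|\le44R\}\times\mathcal B,\qquad\mathcal B:=\{V=V^\top:\tfrac12I\preceq V\preceq2I\}.$$

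The function $\psi$ is convex on $Q$. With a large absolute constant $C_0$, set

$$N:=\lceil C_0d^{2/3}\Lambda^2\rceil,\qquad\tau:=\frac\gamma N,\qquad r:=\frac{63R}{N^{3/2}},\qquad\rho^2:=\frac{60d\gamma}{N^3},$$

and define the norm

$$|(u,V)|^2:=\frac{\|u\|^2}{r^2}+\frac{\|V\|_F^2}{\rho^2}.$$

> **Algorithm 3: level method.** Set $y=z=(0,I)$ and $s=0$. While $s<N$:
>
> 1. Set $x=y+(z-y)/N$ and $\ell=U-(s+2)\tau$. Call the procedure Local$(x,\ell)$ of Lemma 4.
> 2. If it returns a point $x^+$, set $y\leftarrow x^+$ and $s\leftarrow s+1$.
> 3. If it returns an affine function $A$, replace $z$ by its $|\cdot|$-projection onto
> $$Z=\{z'\in Q:\ A(y+(z'-y)/N)\le\ell\}.$$
> Stop with failure if $Z$ is empty or if this is the $N$-th projection.
>
> Return $y$.

We work in exact real arithmetic. Explicit convex subproblems, such as this projection, are solved exactly and require no communication.

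### 5.1 Design and analysis of the new algorithm

The first step is to show that minimizing the potential renews the frame.

**Lemma 2.** *If $(m_0,B)$ is a $t$-frame and $\Psi(m,S)\le\Psi^*+1/d$, then $(m,S)$ is a $2t$-frame.*

In the next two lemmas, $(m_0,B)$ is a $t$-frame, $1/d<\eta\le10\Lambda$, and

$$\Psi(m,S)\le U\le\Psi^*+\eta,\qquad\sigma_{\min}(S)\ge P^{-5}.\tag{3}$$

**Lemma 3.** *If $U-\Psi^*\ge\eta/2$, then some $w\in Q$ satisfies $\psi(w)\le U-3\gamma$ and $|w-(0,I)|^2\le N^3$.*

**Lemma 4.** *For suitable $C_0$ and $C_1$ there is a deterministic procedure Local that, given $x\in Q$ and $\ell\le U$, makes $O(\Lambda)$ queries and returns one of the following:*

- *a point $x^+\in Q$ with $\psi(x^+)\le\ell+\tau$;*
- *an affine function $A$ with $A\le\psi$ on $Q$ and $A>\ell$ on $\{x'\in Q:|x'-x|\le1\}$.*

So a better point lies within distance $N^{3/2}$, and a unit ball can be searched cheaply. Algorithm 3 needs only $2N$ such searches to make progress.

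**Lemma 5.** *Algorithm 2 makes $O(d^{2/3}\Lambda^6)$ queries and returns a point within $1/8$ of $x_\varphi$.*

### 5.2 Main convergence theorem

**Theorem 1.** *Let each $f_i$ be $L$-smooth and $\mu$-strongly convex, and let the network be as in Section 4.1. After $k$ rounds of GROM, all nodes hold the same point $\hat x^k$, and*

$$\|\hat x^k-x^*\|^2\le\frac{4G^2}{\mu^2}\exp\left(-\frac{c\,k}{\chi\,d^{2/3}\log^6(8d\kappa)\log(8nd\kappa)}\right).$$

*Each message contains at most $d^2+d+1$ numbers. The method can be implemented deterministically, with finitely many primal or dual oracle calls between rounds.*

*Alternatively, for any $p\in(0,1)$, the $q$-th query can be answered with $(8d\kappa)^C\log(2nq/p)$ gradient evaluations per node. The bound then holds for all $k$ with probability at least $1-p$.*

The rates of GROM and ADOM are both known in advance. Running the faster method replaces the factor $\chi\sqrt\kappa$ in the theorem of Kovalev et al. (2021a) by

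$$\chi\cdot\min\big\{\sqrt\kappa,\ \tilde O(d^{2/3})\big\}.$$

### 5.3 Comparison with existing algorithms

In a span method, each node holds a subspace of $\mathbb R^d$, initially $\{0\}$. It may repeatedly enlarge this subspace by $\nabla f_i(x)$ or $\nabla f_i^*(x)$ for any $x$ in it. In each round it receives the entire subspaces of its neighbors. The following is a finite-dimensional form of the lower bound of Kovalev et al. (2021b), using their construction.

**Proposition 1.** *Let $\chi\ge3$ and $q:=\min\{d,\lfloor\sqrt\kappa\rfloor\}\ge4$. There is an instance of (1) with $n\le\chi$ on which every point produced by a span method within $\chi q/12$ rounds satisfies $\|x-x^*\|^2\ge\|x^*\|^2/200>0$.*

Hence no span method attains the rate of Theorem 1, however large its messages are. GROM escapes this bound because smoothing probes the functions in all directions.

Our improvement concerns the number of rounds. We do not claim a smaller total volume of communication or optimality of the exponent $2/3$. The constants are large, and we report no experiments.

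# Appendix

## A Proof of Lemma 1

Each matrix $I-W(k)/\lambda_{\max}$ is symmetric, fixes $\mathbf 1$, and has norm at most $1-1/\chi$ on $\mathbf 1^\perp$. A product $\Pi$ of $J$ consecutive such matrices therefore preserves means and satisfies

$$\big\|\Pi-\tfrac1n\mathbf 1\mathbf 1^\top\big\|\le e^{-J/\chi}\le\frac\zeta{2n}.$$

This proves the first claim. It also shows that every entry of $\Pi$ is positive. Expanding the product, any two nodes are joined by a time-respecting path, with waiting allowed, during these $J$ rounds. The largest copy thus reaches every node. ∎

## B Auxiliary Lemmas

Fix a $t$-frame. Since $\mathbb Eh(m_0+B\xi)\le10$, convexity gives

$$g(0.9a+0.1m_0)\le h(a)+1\quad\text{for all }a,\qquad\text{and so}\quad\min g\le\tfrac32.\tag{4}$$

Since $g$ is nonnegative and $\kappa'$-smooth, we have $\|\nabla g\|^2\le2\kappa'g$. Hence

$$g(x)\le2g(a)+\kappa'\|x-a\|^2\quad\text{for all }x,a.\tag{5}$$

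**Lemma 6.** *Suppose $\Psi(m,S)\le\Psi^*+\eta$. Then*

$$\tfrac12\|m\|^2+\tfrac12\|S\|_F^2\le\Phi(m,S)\le3+2\eta.\tag{6}$$

*Moreover, $\Psi$ has a minimizer $(m_*,SV_*)$ with $V_*$ symmetric positive definite. The singular values of $SV_*$ lie in $[P^{-2},1]$, and the eigenvalues $e^{\nu_i}$ of $V_*$ satisfy*

$$\sum_{i=1}^d\log\cosh(\nu_i/2)\le d\eta/2.\tag{7}$$

*Proof.* The lower bound in (6) follows from $g\ge\frac12\|\cdot\|^2$. For the upper bound, let $a$ minimize $g$. By (4) and convexity of $\Phi$,

$$\Psi^*\le\Psi\big(\tfrac{m+a}2,\tfrac S2\big)\le\Psi(m,S)-\tfrac12\Phi(m,S)+\tfrac34+\log2 .$$

Rearranging gives (6).

The lower bound in (6) holds at every pair. So the sublevel sets of $\Psi$ are compact, and a minimizer $(m_*,S_*)$ exists. Stationarity in $S$ reads $HS_*=\frac1dS_*^{-\top}$, where $H=\mathbb E\nabla^2g(m_*+S_*\xi)$ satisfies $I\preceq H\preceq\kappa'I$. Thus $S_*S_*^\top=H^{-1}/d$, which gives the bounds on the singular values.

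The potential depends on $S_*$ only through $S_*S_*^\top$. We may therefore replace $S_*$ by $SV_*$, where $V_*=(S^{-1}S_*S_*^\top S^{-\top})^{1/2}$. Convexity of $\Phi$ now gives

$$\Psi^*\le\Psi\big(\tfrac{m+m_*}2,\,S\tfrac{I+V_*}2\big)\le\frac{\Psi(m,S)+\Psi^*}2-\frac1d\sum_i\log\frac{1+e^{\nu_i}}{2e^{\nu_i/2}},$$

which implies (7). ∎

The next lemma is a version of the Hessian stability used by Jambulapati et al. (2024).

**Lemma 7.** *Let $q$ be a $C^2$ function with $0\preceq\nabla^2q\preceq\kappa'I$, and let $F(a)=\mathbb Eq(a+\xi)$. If $\|a-b\|\le r\le\frac12$, then*

$$\nabla^2F(a)\preceq2\nabla^2F(b)+\kappa'e^{-1/(8r^2)}I .$$

*Proof.* At the point $a+\xi$, the ratio of the densities of $N(a,I)$ and $N(b,I)$ is $\exp(\langle a-b,\xi\rangle+\frac12\|a-b\|^2)$. It exceeds $2$ only if $\langle a-b,\xi\rangle>\frac12$, which has probability at most $e^{-1/(8r^2)}$. Split $\mathbb E\nabla^2q(a+\xi)$ according to whether the ratio exceeds $2$. ∎

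**Lemma 8.** *Let $\phi$ be continuous with $1\le\phi(y)\le\mathrm{poly}\cdot(1+\|y\|^2)$, and let $K(V)=\mathbb E\phi(V\xi)$. If $V,V'\in\mathcal B$ and $\|V'-V\|_F\le1/\Lambda$, then*

$$K(V')\le K(V)+\langle\nabla K(V),V'-V\rangle+C\Lambda^2\|V'-V\|_F^2\,K(V').$$

*Proof.* Parametrize the segment as $V_\alpha=V+\alpha E$ with $\|E\|_F=1$. Put $Y=V_\alpha^{-1}E$, so that $\|Y\|_F\le2$. At the point $V_\alpha\xi$, the first two $\alpha$-derivatives of the log-density of $N(0,V_\alpha^2)$ are

$$s_1=\xi^\top Y\xi-\operatorname{tr}Y,\qquad s_2=\operatorname{tr}Y^2-\|Y\xi\|^2-2\xi^\top Y^2\xi .$$

Write $X=\phi(V_\alpha\xi)$. The derivatives of $K$ along the segment are $K'=\mathbb E[Xs_1]$ and $K''=\mathbb E[X(s_1^2+s_2)]$.

Both $s_1$ and $s_2$ are quadratic polynomials in $\xi$ with $L^2$ norm at most $C$. For such polynomials, Gaussian hypercontractivity gives $\|s\|_{L^p}\le(p-1)\|s\|_{L^2}$ for $p\ge2$ (Janson, 1997, Chapter 5). Hence

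$$\|s_1\|_{L^\Lambda}\le C\Lambda,\qquad\|s_1^2+s_2\|_{L^\Lambda}\le C\Lambda^2 .$$

Since $X\ge1$ and $\|X\|_{L^2}\le e^{C\Lambda}$, interpolation gives

$$\|X\|_{L^{\Lambda/(\Lambda-1)}}\le\|X\|_{L^1}^{1-2/\Lambda}\|X\|_{L^2}^{2/\Lambda}\le C\,\mathbb EX .$$

By Hölder's inequality, $|K'|\le C\Lambda K$ and $|K''|\le C\Lambda^2K$. The first bound shows that $K\le CK(V')$ on the whole segment. The second bound and Taylor's formula finish the proof. ∎

## C Proof of Lemma 2

**Property 1.** By (6) with $\eta=1/d$, we have $\mathbb Eh(m+S\xi)\le\Phi(m,S)\le5$.

**Property 2.** By (7), $\cosh(\nu_i/2)\le e^{1/2}$, so $\|V_*\|\le4e\le P^2$. Hence $\sigma_{\min}(S)\ge\sigma_{\min}(SV_*)/\|V_*\|\ge P^{-4}$.

**Property 3.** Let $a\ne b$ satisfy $h(a),h(b)\le1$. By (4), $g\le2$ on the segment joining $0.9a+0.1m_0$ and $0.9b+0.1m_0$. Let $m'$ be its midpoint and let $v=0.9(a-b)$, so that $\|v\|^2\le8$. Define the rank-one matrix

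$$S'=\frac{v\,(S^{-1}v)^\top}{8\sqrt\Lambda\,\|S^{-1}v\|}.$$

The random point $m'+S'\xi$ leaves the segment only if a standard normal variable exceeds $4\sqrt\Lambda$ in absolute value. This has probability at most $2P^{-8}$. By (5), $\|g(m'+S'\xi)\|_{L^2}\le\kappa'$. The Cauchy–Schwarz inequality gives

$$\Phi(m',S')\le2+\sqrt2\,\kappa'P^{-4}\le3 .$$

Now consider the pair $\frac d{d+1}(m,S)+\frac1{d+1}(m',S')$. By convexity, its value of $\Phi$ is at most $\Phi(m,S)+3/d$. Its determinant is

$$\det S\cdot\Big(\frac d{d+1}\Big)^d(1+\beta),\qquad\beta:=\frac{\|S^{-1}v\|}{8d\sqrt\Lambda}.$$

Since $(d/(d+1))^d\ge1/e$, we obtain

$$\Psi^*\le\Psi(m,S)+\frac{4-\log(1+\beta)}d\le\Psi^*+\frac{5-\log(1+\beta)}d .$$

Thus $\beta\le148$, and $\|S^{-1}(a-b)\|\le\frac{148\cdot8}{0.9}\,d\sqrt\Lambda\le R$. ∎

## D Proof of Lemma 3

Take $m_*$ and $V_*$ from Lemma 6. Let $\theta=1/(10\Lambda)$, so that $\gamma=\theta\eta/6$, and define

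$$w=(u_*,V_*^\theta),\qquad u_*=10\theta B^{-1}(m_*-m).$$

**The mean.** By (6) and Jensen's inequality, both $h_t(m)$ and $h_t(m_*)$ are at most $22\Lambda$. Contract these two points toward $x_\varphi$ by the factor $1/(44\Lambda)$. Since $h_t(x_\varphi)\le\frac12$, the images lie in $\{h_t\le1\}$. Property 3 of the frame gives $\|B^{-1}(m_*-m)\|\le44\Lambda R$, that is, $\|u_*\|\le44R$.

**The covariance.** By (3) and (6), the singular values of $S$ lie in $[P^{-5},P^2]$. Those of $SV_*$ lie in $[P^{-2},1]$. Therefore $|\nu_i|\le5\Lambda$, so $|\theta\nu_i|\le\frac12$ and $V_*^\theta\in\mathcal B$.

The inequality $\log\cosh x\ge x^2/(2+2|x|)$ gives $\log\cosh(\nu_i/2)\ge\nu_i^2/(24\Lambda)$. By (7), $\sum_i\nu_i^2\le12\Lambda d\eta$, and so

$$\|V_*^\theta-I\|_F^2\le4\theta^2\sum_i\nu_i^2\le30d\gamma .$$

Together these bounds show that $w\in Q$ and

$$|w-(0,I)|^2\le\Big(\frac{44^2}{63^2}+\frac12\Big)N^3\le N^3 .$$

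**The value.** Applying the weighted AM–GM inequality to the eigenvalues gives $V_*^{2\theta}\preceq((1-\theta)I+\theta V_*)^2$. By (2), followed by convexity of $\Phi$,

$$\Phi\big((1-\theta)m+\theta m_*,\,SV_*^\theta\big)\le(1-\theta)\Phi(m,S)+\theta\Phi(m_*,SV_*).$$

Also $\log\det V_*^\theta=\theta\log\det V_*$. Hence

$$\psi(w)\le(1-\theta)U+\theta\Psi^*\le U-\theta\eta/2=U-3\gamma .\qquad∎$$

## E Proof of Lemma 4

**What a query provides.** A point $(u,V)\in Q$ corresponds to the mean $m'=m+Bu/10$ and covariance $\Sigma=BB^\top/100+SV^2S^\top$. The frame gives $\|B\|_F^2\le10$ and $\sigma_{\min}(B)\ge P^{-4}$, and (6) gives $\|m\|,\|S\|\le P^2$. So $(m',\Sigma)$ is a valid query. We have

$$\nabla_u\psi=\tfrac1{10}B^\top\nabla h_\Sigma(m'),\qquad\nabla_u^2\psi=\tfrac1{100}B^\top\nabla^2h_\Sigma(m')B,$$

$$\nabla_V\psi=\operatorname{sym}\big(S^\top\nabla^2h_\Sigma(m')SV\big)-\tfrac1dV^{-1}.$$

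One query therefore determines $\psi$ and these derivatives within $\text{poly}\cdot\delta$. The derivatives themselves and the Euclidean diameter of $Q$ are at most poly. None of these bounds depends on $C_0$ or $C_1$.

**Choice of constants.** Put $\omega=\tau^2/(6400\kappa')$. Since $1/(60d\Lambda)\le\gamma\le1/6$,

$$\log(\kappa'/\omega)\le C(\Lambda+\log C_0),\qquad r^{-2}\ge cC_0^3\Lambda,\qquad\Lambda^3\rho^2=\frac{60d\Lambda^3}{N^2}\,\tau\le\frac{60\tau}{C_0^2}.$$

Let $\beta=C\Lambda^2\rho^2$ be the coefficient in (10) below, whose constant comes from Lemma 8. Choose $C_0$ so large that

$$r\le\tfrac12,\qquad\kappa'e^{-1/(8r^2)}\le\omega,\qquad\rho\le1/\Lambda,\qquad33\Lambda\beta\le\tau/4.\tag{8}$$

Then choose $C_1$ so large that the computed gradients and Hessians are accurate within $\omega$, and the computed tangent planes of $\psi$ are accurate within $\tau/16$ on $Q$.

Write $x=(u,V)$ and define

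$$\mathcal D_1=\{u':\|u'\|\le44R,\ \|u'-u\|\le r\},\qquad\mathcal D_2=\{V'\in\mathcal B:\|V'-V\|_F\le\rho\}.$$

Their product contains $\{x'\in Q:|x'-x|\le1\}$.

**Step 1: Newton steps in the mean.** Let $F=\psi(\cdot,V)$. Up to an additive constant, $F$ is the standard Gaussian smoothing of $q(a)=\mathbb Eh(m+Ba/10+SV\xi)$, and $0\preceq\nabla^2q\preceq\kappa'I$.

Obtain a symmetric $\tilde H$ within $\omega$ of $\nabla^2F(u)$, and put $M=2\tilde H+3\omega I\succ0$. Lemma 7, applied in both directions, gives

$$\tfrac14M-3\omega I\preceq\nabla^2F\preceq M\quad\text{on }\mathcal D_1 .$$

The diameter of $\mathcal D_1$ is at most $1$. So for $a,b\in\mathcal D_1$, the computed gradient $\tilde\nabla F$ satisfies

$$\tfrac18\|b-a\|_M^2-3\omega\le F(b)-F(a)-\langle\tilde\nabla F(a),b-a\rangle\le\tfrac12\|b-a\|_M^2+\omega .$$

Starting from $a=u$, iterate

$$a^+=\arg\min_{b\in\mathcal D_1}\ \langle\tilde\nabla F(a),b-a\rangle+\tfrac12\|b-a\|_M^2 .$$

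Let $a_*$ minimize $F$ on $\mathcal D_1$. Comparing with $b=a+(a_*-a)/4$ gives

$$F(a^+)-F(a_*)\le\tfrac34\big(F(a)-F(a_*)\big)+2\omega .$$

The initial gap is at most poly. After $O(\Lambda)$ steps we therefore reach $\bar u$ with $F(\bar u)-F(a_*)\le9\omega$.

For $u'\in\mathcal D_1$ and $\alpha\in(0,1]$, apply smoothness at $\bar u+\alpha(u'-\bar u)$. This gives $\langle\nabla F(\bar u),\bar u-u'\rangle\le9\omega/\alpha+\alpha\kappa'/2$. With $\alpha=\sqrt{\omega/\kappa'}$,

$$\langle\nabla F(\bar u),\bar u-u'\rangle\le10\sqrt{\omega\kappa'}=\tau/8\qquad\text{for all }u'\in\mathcal D_1.\tag{9}$$

**Step 2: a linear step in the covariance.** Let $A_0$ be the exact tangent plane of $\psi$ at $(\bar u,V)$. One more query gives an affine $A$ with

$$A_0-\tau/8\le A\le A_0\le\psi\quad\text{on }Q.$$

If $A>\ell$ on $\mathcal D_1\times\mathcal D_2$, return $A$. Otherwise choose $(u',V')\in\mathcal D_1\times\mathcal D_2$ with $A(u',V')\le\ell$ by a fixed rule, and return $x^+=(\bar u,V')$.

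It remains to bound $\psi(x^+)$. By (9),

$$A_0(x^+)\le A_0(u',V')+\tau/8\le\ell+\tau/4 .$$

Apply Lemma 8 to $\phi(y)=1+g(m+B\bar u/10+Sy)$, whose growth is controlled by (5). The remaining term $-\frac1d\log\det V$ is $4$-smooth on $\mathcal B$, and $K\ge1$. Hence

$$\psi(x^+)\le A_0(x^+)+\beta K(V').\tag{10}$$

Let $c_S=\frac1d\log|\det S|$. By (3) and (6),

$$\ell+c_S\le U+c_S\le\Phi(m,S)+\eta\le32\Lambda .$$

Since $\frac1d\log\det V'\le1$, it follows that

$$K(V')\le\psi(x^+)+c_S+2\le\psi(x^+)-\ell+33\Lambda .$$

Substituting into (10) and using (8) gives $(1-\beta)(\psi(x^+)-\ell)\le\tau/2$. As $\beta\le\frac12$, we conclude that $\psi(x^+)\le\ell+\tau$. ∎

## F Proof of Lemma 5

**One run of Algorithm 3.** Assume (3). The run makes at most $2N$ calls to Local. By Lemma 4 it maintains $y,z\in Q$ and $\psi(y)\le U-s\tau$. Any returned point therefore satisfies $\psi(y)\le U-\gamma$.

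Suppose $U-\Psi^*\ge\eta/2$, and take $w$ from Lemma 3. For $s<N$,

$$\psi\Big(y+\frac{w-y}N\Big)\le\Big(1-\frac1N\Big)(U-s\tau)+\frac{U-3\gamma}N\le U-(s+2)\tau=\ell .$$

So every set $Z$ contains $w$.

If $z'\in Z$, then $y+(z'-y)/N$ is a point of $Q$ where $A\le\ell$. Its distance from $x$ must exceed $1$, which means $|z'-z|>N$. Each projection thus decreases $|z-w|^2$ by more than $N^2$. Initially $|z-w|^2\le N^3$, so there are fewer than $N$ projections and the run succeeds.

Consequently, failure implies $U-\Psi^*<\eta/2$.

**The inner loop of Algorithm 2.** At its start, (2) gives $\Phi(m_0,B/2)\le\mathbb Eh(m_0+B\xi)\le10$. Hence $U\le11+\log2+4\Lambda\le10\Lambda$. Lemma 6 shows that the optimal matrix has norm at most $1$, so $\Psi^*\ge0$. Also $\sigma_{\min}(B/2)\ge P^{-5}$. Thus (3) holds initially.

After a success, adding $P^{-8}I$ to the covariance increases its determinant. By (2) it raises $\Phi$ by at most $\kappa'dP^{-8}/2\le\gamma/2$. The new pair therefore has potential at most $U-\gamma/2$ and smallest singular value at least $P^{-4}$. Both $U$ and $\eta$ decrease by $\gamma/2$, so (3) persists.

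After a failure, (3) persists because $U-\Psi^*<\eta/2\le\eta-\gamma/2$.

Each run multiplies $\eta$ by $1-1/(120\Lambda)$. The loop ends after $O(\Lambda^2)$ runs, and Lemma 2 then provides a $2t$-frame.

**The outer loop.** For $t=1/\kappa$ we have

$$\tfrac12\|x\|^2\le h_t(x)\le\tfrac12\|x-x_\varphi\|^2+\tfrac12\|x\|^2 .$$

It follows that $(0,I/\sqrt d)$ is a $t$-frame. After $O(\Lambda)$ doublings, $t\ge640$. Property 1 and Jensen's inequality give $\frac t2\|m_0-x_\varphi\|^2\le5$, so $\|m_0-x_\varphi\|\le1/8$.

The total number of queries is $O(\Lambda\cdot\Lambda^2\cdot N\cdot\Lambda)=O(d^{2/3}\Lambda^6)$. ∎

## G Proof of Theorem 1

We prove by induction that $x^j$ is common to all nodes, that $\|x^j-x^*\|\le D_j$, and that $\operatorname{dis}(w)\le\mu D_j/8$ after step 2 of stage $j$. The bound $\|x^0-x^*\|\le G/\mu$ follows from strong convexity.

**Tracking the gradient.** Step 2 preserves the identity $\sum_iw_i=\sum_iv_i^j$. For $j\ge1$ we have $\|x^j-x^{j-1}\|\le3D_j$. The input of Agree therefore has disagreement at most

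$$\mu D_j/4+\sqrt n\,(3LD_j+3\mu D_j/8)\le4\sqrt n\,LD_j .$$

For $j=0$ the same bound follows from the definition of $G$. Lemma 1 with $\zeta\le1/(32\sqrt n\,\kappa)$ gives $\operatorname{dis}(w)\le\mu D_j/8$, and hence

$$\|\bar v-\nabla f(x^j)\|\le\mu D_j/4 .$$

**One stage.** The function $\varphi$ is $1$-strongly convex and $\kappa$-smooth. Let $y^*=(x^*-x^j)/(2D_j)$, so that $\|y^*\|\le\frac12$. Then

$$\nabla\varphi(y^*)=\frac{\bar v-\nabla f(x^j)}{2\mu D_j}.$$

This gives $\|x_\varphi-y^*\|\le1/8$ and $\|x_\varphi\|\le1$.

Each $b_i$ is $\kappa$-smooth with $b_i(0)=0$ and $\nabla b_i(0)=0$. Its smoothed value, gradient and Hessian at a query are therefore at most poly. By Lemma 1 with $\zeta\le\delta/(\sqrt n\,\text{poly})$, all nodes obtain the same $\delta$-accurate answer.

Lemma 5 now gives $\|m_0-y^*\|\le1/4$, that is, $\|x^{j+1}-x^*\|\le D_{j+1}$. This completes the induction.

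**Counting rounds.** A stage takes at most $T=C\chi d^{2/3}\Lambda^6\log(nP)$ rounds. After $k$ rounds, at least $k/T-1$ stages are complete. The latest iterate $\hat x^k$ thus has squared error at most $4^{1-k/T}G^2/\mu^2$, which is the claimed bound.

**Local computation.** Let $Y=m+\Sigma^{1/2}\xi$, and let $\alpha$ be independent and uniform on $[0,1]$. The three local quantities are

$$\mathbb E\langle\nabla b_i(\alpha Y),Y\rangle,\qquad\mathbb E\nabla b_i(Y),\qquad\mathbb E\big[\nabla b_i(Y)\xi^\top\big]\Sigma^{-1/2}.$$

They involve only gradients of $f_i$. The integrands have known polynomial growth and known local Lipschitz constants. Truncation and a finite grid therefore evaluate them deterministically within $\delta/2$.

The integrands also have second moments at most poly. At the $q$-th query, an entrywise median-of-means estimate with $\text{poly}\cdot\log(2nq/p)$ fresh samples fails with conditional probability at most $p/(2nq^2)$. A union bound over nodes and queries proves the randomized statement.

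Finally, suppose only the dual oracle is available. The vector $\nabla f_i(x)$ minimizes $z\mapsto f_i^*(z)-\langle x,z\rangle$, which is $\frac1\mu$-smooth and $\frac1L$-strongly convex. Local gradient descent approximates it at a linear rate, and the error is certified by

$$\|z-\nabla f_i(x)\|\le L\|\nabla f_i^*(z)-x\| .$$

All gradients above are needed only to a positive tolerance, so finitely many dual calls suffice. ∎

## H Proof of Proposition 1

Let $s=\lfloor\chi/3\rfloor$, and divide $n=3s$ nodes into three groups of size $s$. In each round the graph is a star whose hub cycles through group 2. The positive Laplacian eigenvalues of a star are $1$ and $n\le\chi$.

Put $a=\mu(q^2-1)/2$, and use the convention $x_0=1$. Every node holds $\frac\mu2\|x\|^2$. Nodes in group 1 also hold $\frac a2(x_j-x_{j+1})^2$ for all even $j\in[0,q-1]$. Nodes in group 3 hold these terms for odd $j$. All local functions are $\mu$-strongly convex and $\mu q^2$-smooth, and $\mu q^2\le L$.

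**The solution.** The coordinates after the $q$-th vanish. The others satisfy

$$x_{j-1}-2x_j+x_{j+1}=\frac6{q^2-1}\,x_j\qquad(1\le j\le q),$$

where $x_{q+1}$ is read as $x_q$. Hence

$$x_j^*=\frac{\cosh\big(\vartheta(q+\frac12-j)\big)}{\cosh\big(\vartheta(q+\frac12)\big)},\qquad2\cosh\vartheta-2=\frac6{q^2-1}.$$

For $q\ge4$ we have $\vartheta(q+\frac12)<2.9$. Thus $\frac1{10}\le x_j^*\le1$ for all $j\le q$.

**Spread of information.** Let $E_p$ be the span of the first $p$ coordinate vectors. Both oracles preserve $E_p$ for odd $p$ in group 1, for even $p$ in group 3, and for every $p$ in group 2. Let $p(k)$ be the least $p$ such that all local subspaces lie in $E_p$ just before round $k$. Rounds are numbered from $0$, and $p(k)=0$ for $k<0$.

We claim that the hub of round $k$ enters that round with a subspace contained in $E_{p(k-s)}$. It was last a hub no later than round $k-s$. Since then it has heard only from earlier hubs, so the claim follows by induction.

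Nodes in groups 1 and 3 hear only from hubs, and local work takes them at most one coordinate beyond what they have received. Nodes in group 2 create no new coordinates. Therefore $p(k)\le p(k-s-1)+1$, which gives

$$p(k)\le1+\frac k{s+1}\le1+\frac{3k}\chi .$$

For $k\le\chi q/12$, this is at most $q/2$. Every available point then vanishes on at least $q/2$ of the first $q$ coordinates, so

$$\|x-x^*\|^2\ge\frac q{200}\ge\frac{\|x^*\|^2}{200}.\qquad∎$$
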